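# Comparing System Configurations without Checkpoints under Arbitrary Bounded Drift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Osogami and Kato tune a Web system without checkpoints: each of $k$ configurations is measured only once, in an order determined by guesses. Their guarantee requires a stationary workload. We show that configurations can be compared in this way even when all measurements share an unknown additive drift, assumed only to lie in $[0,1]$ and to be fixed in advance. Suppose that all performance differences must be estimated within $\delta\le1/2$ with probability $1-\alpha\ge0.95$, whatever the guesses are. We prove that the minimum number $T$ of measurement periods satisfies
$$\log T=\Theta\Big(\log\frac k\alpha+\Big(\frac{\log^2k\,\log(k/\alpha)}{\delta^2}\Big)^{1/3}\Big),$$
so that $T=k^{\Theta(\delta^{-2/3})}$ for fixed $\alpha$. The same bound suffices for selecting a nearly best configuration, and is tight for selection when $\alpha\le1/k$. We also solve the comparison problem when the algorithm chooses the order and the performances lie in a known interval of length $R\ge1$. The factor $\log^2k$ then becomes $\log^2\min\{k,R/\delta\}$.

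**Categories and Subject Descriptors:** C.4 [Performance of systems]: Measurement techniques

**General Terms:** Performance, Theory, Measurement.

**Keywords:** Configuration parameters, Checkpoints, Drift, Ranking and selection, Multiple comparisons.

## 1. INTRODUCTION

### Motivation

A simulation can be suspended and resumed cheaply, but a running Web system cannot. For this reason, the QOG algorithm of Osogami and Kato [12] uses no checkpoints. It measures each configuration during a single interval, and it chooses the next configuration by guessing at the performance.

Measuring configurations one after another confounds the configuration with the time of measurement. The analysis of QOG excludes this difficulty by assuming i.i.d. samples. However, Osogami and Kato observe that their system slowly degrades unless its database is repopulated, and they name changing workloads as a future direction. The usual remedy for drift is to interleave the configurations many times in random order [1], which is impossible if each is measured once.

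We ask whether measuring each configuration once can be reliable when nothing is known about the drift except its range. It may seem that it cannot, since a jump in throughput at a configuration change could always be a jump in the workload. Indeed, every deterministic algorithm fails for this reason. We show that a randomized algorithm succeeds, and we determine the order of the logarithm of the time required.

### Related work

Hong and Nelson [9] design selection procedures with few configuration changes. Jin et al. [11] select a nearly best alternative with the optimal order of samples while visiting each alternative once. Both assume stationary samples. Selection under shifting means is studied in [14, 15], but not under the restriction to a single visit.

Edgington [6] proposed randomizing the time of a single intervention to obtain a valid significance test. Drucker [5] and Qiao and Valiant [13] show that a bounded sequence has similar averages on two adjacent windows of random location and scale. For $k=2$ and fixed $\alpha$, this gives $\log T=O(\delta^{-2})$ in our problem.

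Two lines of work are closest to our proofs. Dekel et al. [4] introduce a multi-scale random walk to prove lower bounds for bandits with switching costs. We use their walk as a drift, and their argument already gives $\log T=\Omega(\delta^{-2/3})$ for $k=2$ and fixed $\alpha$. Bairaktari, Dahl, and Larsen [2] prove that private continual counting has error $\Omega(\log^{3/2}T)$, and Harrison and Leeman [7] extend the approach using a four-ary tree. Their problem of hiding a step in noise is a counterpart of our case $k=2$. The exponent in that case, and the device of charging differences between peaks of nearby intervals to the range of the sequence, should be credited to these works.

These results do not determine the cost for $k$ configurations. Most pairs are then never adjacent in time, errors accumulate over the intervening changes, and different comparisons compete for the same time scales.

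### Summary of contributions

Our first contribution is an algorithm, Comparison via Peaks (CVP), that compares all configurations without checkpoints, for any guesses and any bounded common additive drift fixed in advance. CVP arranges the configuration changes in nested clusters. It splits a cluster only after the measurements show enough quiet time scales, and it corrects the occasional bad estimate by using the subclusters.

Our second contribution is a lower bound for all adaptive algorithms. For comparison in a guessed order, it matches CVP in $k$, $\delta$, and $\alpha$ simultaneously, up to a constant factor in $\log T$. We also obtain matching bounds for comparison when the order is free. For selection alone, our bounds match in some regimes and leave the gaps stated in Section 3.

Section 2 presents CVP, Section 3 states the limits of measurement without checkpoints, and Section 4 contains the proofs.

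## 2. COMPARISON VIA PEAKS

### 2.1 Properties of CVP

Configurations $\pi_1,\dots,\pi_k$ have unknown performances $\mu_1,\dots,\mu_k$. In period $t\in\{0,\dots,T-1\}$, the system runs $\pi_{a_t}$ and we observe
$$X_t=\mu_{a_t}+b_t+\xi_t.$$
The *drift* $b\in[0,1]^T$ is arbitrary, but is fixed before the algorithm makes its random choices. Thus, the range of the drift is our unit of performance. The measurement error $\xi_t$ is zero except in Theorem 1.

An algorithm is *checkpoint-free* if, whatever it observes, it measures each configuration during exactly one nonempty interval of periods. It decides when to switch using past observations and its own randomness. In a *guessed order*, the next configuration is named by a guesser, which is any rule depending on the past. In a *free order*, the algorithm names it.

We consider two tasks. Each must be accomplished with probability at least $1-\alpha$, for every drift and every admissible $\mu$.

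- *Comparison:* output $\hat\mu$ such that $|(\hat\mu_i-\hat\mu_j)-(\mu_i-\mu_j)|<\delta$ for all $i,j$.
- *Selection:* output $\pi_i$ such that $\mu_i>\max_j\mu_j-\delta$.

Comparison solves selection by maximizing $\hat\mu_i$. Throughout, $k\ge2$, $0<\delta\le1/2$, and $0<\alpha\le1/20$. Logarithms are natural unless marked, and implied constants are absolute. Let
$$\Lambda=\log\frac k\alpha,\qquad F(m)=\Lambda+\Big(\frac{\Lambda\log^2m}{\delta^2}\Big)^{1/3}.$$

**THEOREM 1.** *CVP is checkpoint-free and uses at most $T$ periods, where $\log T=O(F(k))$. For every $\mu\in\mathbb R^k$, every drift, and every guesser, it solves comparison with probability at least $1-\alpha$. This holds even with errors $|\xi_t|\le(\log T)^{-3/2}$ that depend arbitrarily on the past.*

The tolerance for errors covers normal noise with unequal variances and a known upper bound $\bar\sigma^2$ on them. Let each period average $O(1+\bar\sigma^2\log^4T)$ independent samples. A union bound then gives the required bound on all $\xi_t$, except with additional probability $\alpha$.

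### 2.2 The CVP algorithm

Number the switches $1,\dots,k-1$, and let $\nu_j$ be the performance of the $j$-th configuration measured. We form a binary tree of *clusters*. Its root is $\{1,\dots,k-1\}$. A cluster $u$ with at least two switches has as children its earlier half $u'$ and its later half $u''$, whose sizes differ by at most one. The *jump* of $u=\{p,\dots,q\}$ is $J_u=\nu_{q+1}-\nu_p$, so that $J_u=J_{u'}+J_{u''}$.

A path from the root to a leaf contains at most $K=\lceil\log_2(k-1)\rceil+1$ clusters. We have $K=\Theta(\log k)$ and $K\le2\Lambda$. With $C_0=3\cdot10^6$, set
$$\ell=\Big\lceil C_0\max\Big\{\frac\Lambda K,\Big(\frac{\Lambda}{K\delta^2}\Big)^{1/3}\Big\}\Big\rceil,\qquad h=\frac1{K\ell},\qquad T=4^{81K\ell}+k.$$
Then $\log T=O(K\ell)=O(F(k))$. Let $\ell_u=K\ell$ if $u$ is a leaf, and $\ell_u=\ell$ otherwise.

For an interval $I$ of periods, let $I_1,\dots,I_4$ be its consecutive quarters, and let
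$$Y(I)=\max_{t\in I_3}X_t-\max_{t\in I_1}X_t.$$
CVP starts the first configuration and calls the procedure in Figure 1 with the root and the first $4^{81K\ell}$ periods. After the call returns, it measures the last configuration until the end.

```
Visit(u, I)                      [called when I begins]
01. Let n = 0 and Q = 0.
02. while Q < ℓ_u + n/8
03.    Draw z uniformly from {1,2,3,4}, and let n = n + 1.
04.    Record (I, z) for u.
05.    Keep measuring until I_z begins.
06.    if z = 4 and |Y(I)| ≤ h, let Q = Q + 1.
07.    Let I = I_z.
08. endwhile
09. if u is a leaf, switch to the next configuration.
10. else Visit(u', I_1); measure until I_2 begins; Visit(u'', I_2).
```
**Figure 1: The measurement schedule of CVP.**

If CVP ever needs a quarter of a single period, it *gives up*. It then spends one period on the current configuration and on each remaining one, and outputs anything.

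### 2.3 Estimating the performance

Let $\psi(x)$ be the point of $[-3h,3h]$ nearest to $x$. Summing over the records of $u$, define
$$G_u(\theta)=\sum_{(I,z):\,z=2}\psi(Y(I)-\theta)-\sum_{(I,z):\,z=4}\psi(Y(I)).$$
This is an estimating function of Huber's type [10]. Let $\hat J_u$ be a zero of $G_u$, or $0$ if there is none.

These estimates are corrected from the leaves upward. For a leaf, $\theta_u=\hat J_u$. For any other cluster,
$$\theta_u=S_u+\psi(\hat J_u-S_u),\qquad\text{where }S_u=\theta_{u'}+\theta_{u''}.\tag{1}$$
Finally, $\{1,\dots,j-1\}$ is the disjoint union of its maximal clusters, of which there are at most $K$. The output for the $j$-th configuration measured is the sum of their $\theta_u$, which estimates $\nu_j-\nu_1$.

### 2.4 Intuitions

When $z=2$, all switches of $u$ fall between $I_1$ and $I_3$, so $Y(I)$ contains $J_u$. When $z=4$, it does not. The drift contributes the same amount in both cases, so each time scale provides a randomized experiment.

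If the peaks of the drift in $I_1$ and $I_3$ differ greatly, the next interval has a much lower peak with probability at least $1/4$. The peak can fall by at most one in total. Hence, at most of the $\Theta(K\ell)$ scales on a path, the drift contributes only $O(h)$. Combining $\ell$ such quiet scales gives an error of order $h/\sqrt\ell$.

The noisy scales may be concentrated, so a fixed number of scales per cluster does not ensure $\ell$ quiet ones. Also, a scale with $z=2$ can be inspected only after the switches are made. CVP therefore counts quiet scales with $z=4$, which are visible in time and are about equally numerous. Some estimates may still fail, because $\ell$ need not grow with $k$. Equation (1) limits their effect.

## 3. LIMITS OF MEASUREMENT WITHOUT CHECKPOINTS

### Summary of results

- For comparison in a guessed order, CVP is optimal up to a constant factor in $\log T$.
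- In the same sense, CVP is optimal for selection in a guessed order when $\alpha\le1/k$ or $k$ is bounded.
- When performances are bounded, a random order can be much faster than a guessed order in the worst case.

### 3.1 Guessed order

The lower bounds hold even for a guesser that ignores the measurements.

**THEOREM 2.** *Suppose a checkpoint-free algorithm measures $\pi_1,\dots,\pi_k$ in this order within $T$ periods.*

*(i) If it solves comparison for all $\mu\in[0,1]^k$, then $\log T=\Omega(F(k))$.*

*(ii) If it solves selection for all $\mu\in[0,1]^k$, then*
$$\log T=\Omega\Big(\Lambda+\Big(\frac{\log^2k\,\log(1/\alpha)}{\delta^2}\Big)^{1/3}\Big).$$

For selection with general $\alpha$, Theorems 1 and 2 leave a factor of at most $O((\Lambda/\log(1/\alpha))^{1/3})$ in $\log T$.

If configurations may be revisited, $O(k\Lambda/\delta^2)$ periods suffice: run $O(\Lambda/\delta^2)$ rounds, each in an independent random order, and apply Hoeffding's inequality [8] to the averages. Thus, forgoing checkpoints changes the dependence on the accuracy from polynomial to $\exp(\Theta(\delta^{-2/3}))$ for fixed $k$ and $\alpha$.

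### 3.2 Free order

**THEOREM 3.** *Suppose the order is free and $\mu\in[0,R]^k$ for a known $R\ge1$. Let $m=\min\{k,R/\delta\}$. The least $T$ for checkpoint-free comparison satisfies $\log T=\Theta(F(m))$. For checkpoint-free selection, the least $\log T$ is between $\Omega(F(2))$ and $O(F(m))$.*

The gap for selection is a factor of at most $O(\log^{2/3}m)$. For $R=1$, fixed $\alpha$ and $\delta$, and all large $k$, comparison in a free order takes $k^{O(1)}$ periods, with an exponent that does not depend on $\delta$. A prescribed order requires $k^{\Omega(\delta^{-2/3})}$.

## 4. PROOF

We use two standard facts. The average of $n$ independent variables in $[0,R]$ deviates from its mean by $x$ or more in a given direction with probability at most $e^{-2nx^2/R^2}$, and the same holds for sampling without replacement [8]. A nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$ [3].

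### 4.1 Proof of Theorem 1

Let $\eta=(\log T)^{-3/2}$, so that $\eta\le h/(40\sqrt\ell)$. Write $M(I)=\max_{t\in I}b_t$ and $D(I)=M(I_3)-M(I_1)$.

Consider a record $(I,z)$ of $u$. By construction, the switches of $u$ occur at starts of periods in $I_z$, and no other switch occurs at the start of a period in $I$. Therefore,
$$\big|Y(I)-D(I)-J_u\mathbf 1\{z=2\}\big|\le2\eta\tag{2}$$
for $z=4$, and also for $z=2$ unless CVP gives up. The switches occur at distinct times, and the first is preceded by a draw $z=4$. Hence CVP is checkpoint-free.

**LEMMA 1.** *CVP gives up with probability at most $ke^{-K\ell/2}$.*

*Proof.* Fix a leaf, and list the draws made for the clusters on its path from the root. Their intervals are nested. Call a draw a success if either

- $|D(I)|\le h/2$ and $z=4$, or
- $|D(I)|>h/2$ and $I_z$ is the one of $I_1,I_3$ with the smaller $M$.

Given the past, each draw succeeds with probability $1/4$. If the list ends, extend it by independent trials with this probability.

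Suppose at least $80K\ell$ actual draws are made on the path, and consider the first $80K\ell$. By (2), a success of the first kind increments $Q$. Each cluster always has $Q\le\ell_u+n/8+1$, so there are at most $2K\ell+10K\ell+K\le13K\ell$ such successes. A success of the second kind lowers $M(I)\in[0,1]$ by more than $h/2$, so there are at most $2K\ell$ of those.

The total is at most $15K\ell$, against a mean of $20K\ell$. This has probability at most $e^{-5K\ell/8}$. Finally, giving up requires $81K\ell$ quarterings on some path, of which fewer than $K$ come from line 10. A union bound over the leaves completes the proof. ∎

We next bound the error of $\hat J_u$ by a variable that is determined when the loop of $u$ ends. For the $j$-th record of $u$, let $D_j=D(I)$. Let $\varepsilon_j$ be $1$ if $z=2$, $-1$ if $z=4$, and $0$ otherwise. Put
$$A_n=\sum_{j\le n}\varepsilon_j\frac{\psi(D_j)}{3h},\qquad B_n=\sum_{j\le n}\varepsilon_j\mathbf 1\{|D_j|\le2h\}.$$
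If the loop ends after $n$ draws, let $N=\ell_u+n/8$ and
$$Z_u=\begin{cases}1&\text{if }B_n\le-N/2,\\ \min\{1,\ \ell^{-1/2}+6|A_n|/N\}&\text{otherwise.}\end{cases}$$
If CVP gives up before this loop ends, let $Z_u=0$.

**LEMMA 2.** *If CVP does not give up and $Z_u<1$, then $|\hat J_u-J_u|\le hZ_u$. Moreover, conditionally on the history before the visit of $u$,*
$$\Pr(Z_u=1)\le3e^{-\ell_u/288},\qquad \mathbb E[e^{\lambda Z_u}]\le e^{2+37\lambda^2/\ell}\quad(\lambda>0).$$

*Proof.* At the end of the loop, $Q\ge N$. By (2), every counted record has $|D_j|\le2h$. If $Z_u<1$, then $B_n>-N/2$, so more than $N/2$ records have $z=2$ and $|D_j|\le2h$.

For these records, $\psi(D_j-hZ_u)=\psi(D_j)-hZ_u$. Since $\psi$ is nondecreasing and 1-Lipschitz, and $n\le8N$,
$$G_u(J_u+hZ_u)\le3h|A_n|-\frac{hZ_uN}2+2\eta n\le-\frac{hN}{2\sqrt\ell}+16\eta N<0.$$
Symmetrically, $G_u(J_u-hZ_u)>0$. As $G_u$ is continuous and nonincreasing, the first claim follows.

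For $|c|\le1$, we have $\mathbb E[e^{\gamma c\varepsilon_j}]=\cosh^2(\gamma c/2)\le e^{\gamma^2/4}$. Also, $D_j$ is determined before the $j$-th draw. Thus $\exp(\gamma W_n-\gamma^2n/4)$ is a supermartingale for each $W\in\{A,-A,-B\}$. Taking $\gamma=y/2$ gives
$$\Pr\big(\exists n:\ W_n\ge y(\ell_u+n/8)\big)\le e^{-y^2\ell_u/2}.$$
Since $Z_u\le1$, it follows that
$$\Pr(Z_u\ge\ell^{-1/2}+y)\le3e^{-y^2\ell_u/72}\quad\text{for all }y>0.\tag{3}$$
The choice $y=1/2$ bounds $\Pr(Z_u=1)$.

Let $V=\max\{0,Z_u-\ell^{-1/2}\}$. Integrating (3) gives $\mathbb E[e^{\ell V^2/144}]\le1+3\int_0^\infty e^{-x}dx=4$. The last claim now follows from
$$\lambda Z_u\le\frac12+\frac{\lambda^2}{2\ell}+\frac{\ell V^2}{144}+\frac{36\lambda^2}{\ell}.\qquad∎$$

Define $H_u=Z_u$ for a leaf. For any other cluster, define
$$H_u=\begin{cases}\max\{Z_u,\ H_{u'}+H_{u''}-3\}&\text{if }Z_u<1,\\ H_{u'}+H_{u''}+3&\text{if }Z_u=1.\end{cases}$$
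Equation (1) gives $|\theta_u-S_u|\le3h$ and
$$\min\{\hat J_u,S_u+3h\}\le\theta_u\le\max\{\hat J_u,S_u-3h\}.$$
Suppose CVP does not give up and every leaf has $Z_u<1$. Then Lemma 2 and induction from the leaves give
$$|\theta_u-J_u|\le hH_u\quad\text{for every }u.\tag{4}$$

**LEMMA 3.** *If $2\le\lambda\le\ell/1728$, then, conditionally on the history before the visit of $u$,*
$$\mathbb E[e^{\lambda H_u}]\le e^{3+37\lambda^2/\ell}.$$

*Proof.* Let $\Phi=\min\{e^\lambda,e^{2+37\lambda^2/\ell}\}$, which bounds $\mathbb E[e^{\lambda Z_u}]$. We prove the bound $2\Phi$ by induction. It holds for leaves. For any other cluster,
$$e^{\lambda H_u}\le e^{\lambda Z_u}+\big(e^{-3\lambda}+e^{3\lambda}\mathbf 1\{Z_u=1\}\big)e^{\lambda H_{u'}}e^{\lambda H_{u''}}.$$
Here $Z_u$ is determined before the visit of $u'$, and $H_{u'}$ is determined before the visit of $u''$. Also, $\Pr(Z_u=1)\le3e^{-6\lambda}$ by Lemma 2. Conditioning successively yields
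$$\mathbb E[e^{\lambda H_u}]\le\Phi+4e^{-3\lambda}(2\Phi)^2\le\Phi(1+16e^{-2\lambda})\le2\Phi.\qquad∎$$

To finish, take $\lambda=\sqrt{\ell\Lambda/K}$. Lemma 3 applies because $K\le2\Lambda$ and $C_0\ge1728^2$. The at most $K$ clusters that form $\{1,\dots,j-1\}$ are visited one after another. Summing over them,
$$\mathbb E\big[e^{\lambda\sum H_u}\big]\le e^{3K+37\Lambda}\le e^{43\Lambda}.$$
Except with probability $e^{-2\Lambda}$, we thus have
$$h\sum H_u\le\frac{45h\Lambda}\lambda=45\sqrt{\frac{\Lambda}{K\ell^3}}<\frac\delta2.$$
If this holds for every $j$ and (4) holds, comparison succeeds. By Lemmas 1 and 2, the failure probability is at most
$$k\big(e^{-K\ell/2}+3e^{-K\ell/288}+e^{-2\Lambda}\big)\le5ke^{-2\Lambda}\le\alpha.$$
The guesser determines the jumps $J_u$, but no step restricts how it does so. ∎

### 4.2 Lemmas for the lower bounds

From now on, $\xi=0$ and $L=\lceil\log_2T\rceil$. We extend the last measurement so that exactly $T$ periods are used.

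**LEMMA 4.** *In either kind of order, checkpoint-free selection for all $\mu\in[0,1]^k$ requires $\Lambda\le4\log T\le3L$.*

*Proof.* Feed the algorithm $X_t=\delta$ for all $t$. Record the first of $\pi_1,\pi_2$ that is not selected, together with its measurement interval. There are at most $2T^2$ possible records, so some record $(\pi_i,I)$ has probability at least $1/(2T^2)$.

Set $\mu_i=\delta$ and all other performances to zero. Set $b_t=0$ on $I$ and $b_t=\delta$ elsewhere. Whenever the random choices are those that produced this record, the algorithm observes only $\delta$ and fails. Thus $1/\alpha\le2T^2$. Since $2\le k\le T$, we get $k/\alpha\le T^4$. ∎

For $t\ge1$, let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Following [4], the *multi-scale walk* with step $\sigma$ is
$$b_0=\tfrac12+\sigma g_0,\qquad b_t=b_{\rho(t)}+\sigma g_t,$$
where the $g_t$ are independent standard normal variables. Each of its first $n\ge2$ values has variance at most $2\sigma^2\lceil\log_2n\rceil$. Hence one of them leaves $[0,1]$ with probability at most
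$$2n\exp\Big(-\frac1{16\sigma^2\lceil\log_2n\rceil}\Big).\tag{5}$$
We use this walk as the drift, with $\sigma=1/(10L)$. For $n=T$, Lemma 4 bounds (5) by $e^{-4L}\le\alpha/2$. Thus, for every admissible $\mu$, a valid algorithm fails with probability at most $3\alpha/2$.

The *transcript* consists of the observations and the algorithm's random choices. Let $\Pr_\mu$ be its law. Given the past and the random choices, $X_t$ is normal with variance $\sigma^2$. Its mean is $X_{\rho(t)}+\mu_{a_t}-\mu_{a_{\rho(t)}}$ for $t\ge1$, and $1/2+\mu_{a_0}$ for $t=0$. So, even for an adaptive algorithm, the log-likelihood is quadratic in $\mu$, with quadratic part $-\mathcal E(\mu)/2$, where
$$\mathcal E(v)=\sigma^{-2}\Big(v_{a_0}^2+\sum_{t=1}^{T-1}(v_{a_t}-v_{a_{\rho(t)}})^2\Big).$$

**LEMMA 5.** *Fix $v\in\mathbb R^k$ and $E>0$. If $\mathcal E(v)\le E$ on a transcript event $\mathcal A$ of positive probability, then*
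$$\Big|\sqrt{-\log\Pr\nolimits_0(\mathcal A)}-\sqrt{-\log\Pr\nolimits_v(\mathcal A)}\Big|\le\sqrt{E/2}.$$

*Proof.* Under $\Pr_v$, the likelihood ratio $d\Pr_0/d\Pr_v$ equals $\exp(\sum y_tg_t-\frac12\sum y_t^2)$, where $y_t$ is determined before $g_t$ and $\sum y_t^2=\mathcal E(v)$. For $p>1$, the variable $\exp(p\sum y_tg_t-\frac{p^2}2\sum y_t^2)$ has mean one. Hölder's inequality gives
$$\Pr\nolimits_0(\mathcal A)\le e^{(p-1)E/2}\Pr\nolimits_v(\mathcal A)^{1-1/p}.$$
Let $x=-\log\Pr_v(\mathcal A)$. If $x>E/2$, taking $p=\sqrt{2x/E}$ gives $\sqrt{-\log\Pr_0(\mathcal A)}\ge\sqrt x-\sqrt{E/2}$. Otherwise this inequality is trivial. Exchanging the two laws completes the proof. ∎

We now construct perturbations of $\mu$, most of which are hard to detect under any given schedule. For an integer $1\le r\le\sqrt k$, define $v^i\in\mathbb R^k$ by
$$v^i_j=\max\Big\{0,\ 1-\frac{\log(1+|j-i|)}{\log(1+r)}\Big\}.$$
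Here configurations are numbered in the order of measurement. Observe that $v^i_i=1$ and that $v^i_j=0$ for $|j-i|\ge r$.

**LEMMA 6.** *For every nondecreasing $p:\{0,\dots,n-1\}\to\{1,\dots,k\}$,*
$$\sum_{i=1}^k\sum_{t=1}^{n-1}\big(v^i_{p(t)}-v^i_{p(\rho(t))}\big)^2\le\frac{14k\lceil\log_2n\rceil}{\log^2(1+r)}.$$

*Proof.* Let $f(x)=\log(1+|x|)$, and let $d\ge0$ be an integer. Then $|f(x+d)-f(x)|\le\log(1+d/(1+y))$, where $y=\min\{|x|,|x+d|\}$. Each $y$ arises from at most four integers $x$, so
$$\sum_{x\in\mathbb Z}(f(x+d)-f(x))^2\le4\int_0^\infty\log^2(1+d/x)\,dx=\frac{4\pi^2d}3\le14d.$$
Apply this with $d=p(t)-p(\rho(t))$. Intervals $[\rho(t),t]$ of equal length are disjoint, so their values of $d$ sum to at most $k$. There are at most $\lceil\log_2n\rceil$ lengths. ∎

Also, $\sum_i(v^i_1)^2\le r\le k/\log^2(1+r)$, because $\log^2(1+r)\le r$. Every transcript therefore satisfies
$$\frac1k\sum_{i=1}^k\mathcal E(v^i)\le U_r:=\frac{1500L^3}{\log^2(1+r)}.\tag{6}$$

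**LEMMA 7.** *Give $\mu$ a nondegenerate normal prior, independent of the drift, whose inverse covariance has quadratic form $\mathcal P$. Suppose that $\mu$ is admissible except with probability $\alpha/2$, and that $\frac1k\sum_{i>r}\mathcal P(v^i)\le P$ for every possible order of measurement. Then checkpoint-free comparison requires*
$$16\delta^2(P+U_r)\ge\Lambda.$$

*Proof.* Given the transcript, $\mu$ is normal with inverse covariance form $\mathcal Q=\mathcal P+\mathcal E$. Let $E=4(P+U_r)$. At least $k/2$ indices exceed $r$, and by (6), at most $k/4$ of them have $\mathcal Q(v^i)>E$. Among the rest, choose a set $\mathcal I$ of $N=\lceil k/(4r)\rceil$ indices that are congruent modulo $r$. For $i,j\in\mathcal I$, we have $v^i_1=0$ and $v^i_j=\mathbf 1\{i=j\}$.

Write $\mu=w+\sum_{i\in\mathcal I}\beta_iv^i$, where $w$ is $\mathcal Q$-orthogonal to these vectors, and condition also on $w$. Then $\mu_i-\mu_1=w_i-w_1+\beta_i$. Success therefore confines each $\beta_i$ to a fixed interval of length $2\delta$.

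Given all other coefficients, $\beta_i$ is normal with variance $1/\mathcal Q(v^i)\ge1/E$. Given only the preceding coefficients, it is normal with at least this variance. So it misses its interval with conditional probability at least
$$q=\Pr(|g_0|\ge\delta\sqrt E)\ge e^{-\delta^2E}/\sqrt2,$$
where the last step uses $(x+y)^2/2\le x^2+y^2$ in the normal tail integral.

The overall success probability is at least $1-2\alpha$. Hence $1-2\alpha\le(1-q)^N$, which gives $Nq\le3\alpha$. Since $N\ge\max\{1,\sqrt k/4\}\ge k^{1/4}/2$ and $\alpha\le1/20$,
$$e^{\delta^2E}\ge\frac{k^{1/4}}{9\alpha}\ge\Big(\frac k\alpha\Big)^{1/4}.\qquad∎$$

### 4.3 Proof of Theorem 2

Lemma 4 supplies the term $\Lambda$ in both parts. Let $r=\lfloor\sqrt k\rfloor$, so that $\log(1+r)\ge\frac12\log k$.

(i) Let $\mu_1,\dots,\mu_k$ be the first $k$ values of an independent multi-scale walk with step $s$, where $s^{-2}=32\Lambda\lceil\log_2k\rceil$. By (5), $\mu\notin[0,1]^k$ with probability at most $2ke^{-2\Lambda}\le\alpha/2$. By Lemma 6 with $p(t)=t+1$, Lemma 7 applies with
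$$P=\frac{14s^{-2}\lceil\log_2k\rceil}{\log^2(1+r)}\le C_1\Lambda$$
for an absolute constant $C_1$.

If $\delta^2\le1/(32C_1)$, we obtain $32\delta^2U_r\ge\Lambda$, so $L^3=\Omega(\Lambda\log^2k/\delta^2)$. Otherwise $F(k)=O(\Lambda)$, because $\log k\le\Lambda$, and Lemma 4 suffices.

(ii) Let $\mathcal A_i$ be the event that $\mathcal E(v^i)\le8U_r$ and that the selected index is at distance at least $r$ from $i$. In any transcript, (6) shows that the first condition fails for at most $k/8$ indices. The second fails for at most $2r-1\le3k/4$ indices. Hence $\Pr_0(\mathcal A_i)\ge1/8$ for some $i$.

Under $\mu=\delta v^i$, selection fails on $\mathcal A_i$, so this event has probability at most $3\alpha/2$. Lemma 5 gives
$$\sqrt{4\delta^2U_r}\ge\sqrt{\log\frac2{3\alpha}}-\sqrt{\log8}=\Omega\Big(\sqrt{\log\frac1\alpha}\Big),$$
where we use $2/(3\alpha)\ge40/3>8$. Therefore $L^3=\Omega(\log^2k\,\log(1/\alpha)/\delta^2)$. ∎

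### 4.4 Proof of Theorem 3

*Upper bound.* Let $m_0=\lceil16R^2\Lambda/\delta^2\rceil$. If $k\le2m_0$, run CVP. Otherwise, partition the configurations uniformly at random into groups of fixed sizes between $m_0$ and $2m_0$. Run CVP on each group in its own fixed block of periods, with accuracy $\delta/4$ and failure probability $\alpha/k$. Subtract from each output the average output of its group.

The average performance of a group is within $\delta/4$ of the overall average $\bar\mu$, except with probability $2e^{-2\Lambda}$. There are at most $k/2$ groups. Thus, with probability at least $1-\alpha$, every centered output differs from $\mu_i-\bar\mu$ by less than $\delta/2$, and comparison succeeds.

In both cases, $\log T=O(F(\min\{k,2m_0\}))$. If $\Lambda\le(R/\delta)^2$, then $\log(2m_0)=O(\log(R/\delta))$, so this bound is $O(F(m))$. Otherwise $\delta^{-2}\le\Lambda$ and $m_0=O(\Lambda^2)$, so the bound is $O(\Lambda+(\Lambda^2\log^2\Lambda)^{1/3})=O(\Lambda)$.

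*Lower bound for comparison.* Let the $\mu_i$ be independent normal variables with mean $R/2$ and variance $R^2/(16\Lambda)$. They all lie in $[0,R]$, except with probability $2ke^{-2\Lambda}\le\alpha/2$. With $r=\lfloor\sqrt m\rfloor$, Lemma 7 applies with $P=32r\Lambda/R^2$ for every order. Observe that $\delta^2P\le32\Lambda(\delta/R)^{3/2}$.

If $R/\delta$ exceeds a sufficiently large absolute constant, then $32\delta^2U_r\ge\Lambda$, so $L^3=\Omega(\Lambda\log^2m/\delta^2)$. Otherwise $F(m)=O(\Lambda)$. Lemma 4 completes both cases.

*Lower bound for selection.* Choose $i$ such that $\pi_i$ is selected with probability at most $1/k$ under $\Pr_0$. Let $v$ equal $\delta$ at $\pi_i$ and zero elsewhere. Among the intervals $[\rho(t),t]$ of a given length, at most two have exactly one endpoint in the measurement interval of $\pi_i$. Hence every transcript has
$$\mathcal E(v)\le\delta^2\sigma^{-2}(2L+1)\le300\delta^2L^3.$$
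Apply Lemma 5 to the event that $\pi_i$ is selected and to its complement. We obtain
$$\sqrt{150\delta^2L^3}\ge\max\Big\{\sqrt{\log k}-\sqrt{\log\tfrac{40}{37}},\ \sqrt{\log\tfrac2{3\alpha}}-\sqrt{\log2}\Big\}=\Omega(\sqrt\Lambda).$$
Together with Lemma 4, this gives $\log T=\Omega(F(2))$. ∎

## 5. CONCLUSION

Configurations that are each measured once can be compared to any accuracy under a bounded common additive drift fixed in advance. The drift need not be smooth, stationary, or mixing. We have determined the time required for comparison, up to a constant factor in its logarithm, both for a guessed order and for a free order.

CVP establishes what is possible, but its constants are too large for practical use. The lower bounds show that no checkpoint-free algorithm avoids exponential growth in $\delta^{-2/3}$ in this model. Accurate tuning at a moderate cost therefore requires either revisiting configurations or knowing more about the workload than its range.

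The exact dependence on $k$ for selection alone remains open, in a guessed order when $\alpha$ is much larger than $1/k$, and in a free order. Another open direction is a drift that affects different configurations differently.
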